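\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\hp}{\widehat{\mathbf{p}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}

\title{In-Context Conditional Probability Estimation:\\ Short Proofs of the Oracle Inequality and the Risk Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
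This paper gives a short proof of the risk bound of Liu, Tan, Xie, Zeng and Zhu (2025) for in-context multiclass classification with transformers, together with the oracle inequality on which it rests. The oracle inequality follows from one scalar inequality and one random swap with a ghost sample. It has explicit constants and needs no uniform lower bound on the class probabilities. The approximating transformer is an explicit circuit of constant depth, and the entropy of the whole network is bounded by a single count of sign patterns. Warren's bound on sign patterns is the only non-elementary result used. For $T$ tasks, $K$ classes and truncation level $B$, the factor $B^2\log^7(KT)$ in the risk bound improves to $B\log^3(KT)$. We make explicit an input embedding, without which the original statement fails.
\end{abstract}

\section{Introduction}

A pretrained transformer \citep{vaswani} can solve a new prediction problem from a few labeled examples placed in its prompt. This ability, called \emph{in-context learning} (ICL), was documented by \citet{brown} and examined on simple function classes by \citet{garg}. Much of its statistical theory concerns regression with long prompts \citep{kim,ching}.

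\citet{liu} considered classification with $K$ classes, a fixed prompt length, and a growing number $T$ of pretraining tasks. They assumed that the conditional class probabilities $\bp_0$ are $\beta$-H\"older functions of a $d$-dimensional prompt and satisfy a small value bound of index $\alpha\in[0,1]$. Their main theorem bounds the Kullback--Leibler (KL) risk, truncated at level $B$, of a transformer $\hp$ that nearly minimizes the cross-entropy:
\begin{equation}\label{eq:old}
R_B(\bp_0,\hp)\lesssim B^2K^{4+\alpha}\,T^{-\rho}\log^7(KT),
\qquad \rho:=\frac{(1+\alpha)\beta}{(1+\alpha)\beta+d}.
\end{equation}
Its central ingredient is an oracle inequality in terms of uniform empirical entropy.

The proof of \eqref{eq:old} is long for three reasons. First, the oracle inequality treats small probabilities separately and then adapts Theorem~11.4 of \citet{gyorfi}. This takes two symmetrizations, a moment inequality for the truncated loss, a uniform deviation bound for its square, Bernstein's inequality and a tail integration. Second, the approximation step imports two substantial constructions: a transformer for H\"older functions \citep{jiao} and a ReLU network for the logarithm \citep{bos}. Third, the transformer and its multilayer perceptron (MLP) head are covered by different methods, and the covers are joined under a Lipschitz assumption.

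We replace all three parts and use no lemma of \citet{liu}. The paper makes the following contributions.
\begin{enumerate}
\item We prove the oracle inequality with one exponential moment. Averaging over a swap of each training prompt with a ghost prompt produces the expression
\[
\tfrac12\{(1+a)(1-b)+(1+b)(1-a)\}=1-ab\le 1,\qquad a,b\ge0,
\]
which takes the place of the variance and concentration estimates.
\item We build the approximating network from one formula for blending local polynomials. It is applied once to $\bp_0$ and once to the logarithm. The transformer evaluates the formula exactly, so no errors propagate through its layers.
\item We cover the entire network by counting its rounded outputs. No pseudo-dimension, composition lemma or Lipschitz assumption is needed.
\end{enumerate}
Together these give \eqref{eq:old} with $B\log^3(KT)$ in place of $B^2\log^7(KT)$. Remark~\ref{rem:reading} records two conventions that are tacit in the original statement and shows that both are necessary.

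\section{Related Work}

We review the closest arguments and indicate which ideas we take from them.

\subsection{Oracle Inequalities under the Logarithmic Loss}

The truncated risk, the small value bound and the exponent $\rho$ come from \citet{bos}. Their oracle inequality is already linear in $B$, but it uses covers over the whole covariate space, and its proof relies on moment bounds and Bernstein's inequality. \citet{yara} obtain a shorter analysis in Hellinger distance from bracketing theory. Converting a Hellinger bound to the truncated KL risk multiplies every term, including the approximation error, by a factor that grows with $B$. \citet{bilodeau} use empirical entropy in well-specified models. Offset Rademacher complexities \citep{liang,vijaykumar,duan} give fast rates from empirical covers under boundedness or curvature conditions on the loss. In our problem the log-likelihood ratio is unbounded below even after truncation.

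Random swaps with a ghost sample go back to \citet{vc}. Exponential moments conditional on the paired sample are used by \citet[Chapter~3]{catoni} and \citet{gsz}. Fractional moments of the likelihood ratio are the basic tool of \citet{zhang}, and Lemma~\ref{lem:scalar} is a truncated relative of the comparisons between KL and R\'enyi divergences in \citet{gm}. Our step is to pair the observed log-likelihood ratio at a training prompt with the \emph{conditional} truncated divergence at a ghost prompt. The latter lies in $[0,B]$, and the first-order terms of the two exponential moments cancel.

\subsection{Approximation and Entropy of Transformers}

\citet{gurevych} observed that hardmax attention can multiply, and used this to represent piecewise polynomials. \citet{jiao} added Lipschitz control. In both papers the embedding dimension grows as the error decreases, whereas \eqref{eq:old} is stated for bounded embedding dimension. \citet{lai} keep it bounded for softmax attention by using deep feed-forward blocks. Our construction combines multiplication by attention with familiar devices from ReLU approximation: blended Taylor polynomials \citep{yarotsky}, shifted grids \citep{kohler}, and table lookup of coefficients \citep{lu}. Bounding the KL approximation error by a $\chi^2$ expression follows \citet{bos}. The layerwise partition of the parameter space in our entropy bound is the method of \citet{bartlett}, which \citet{gurevych} and \citet{liu} also apply to transformers.

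\section{Preliminaries}

\paragraph{Notation}
Let $[n]=\{1,\dots,n\}$, $a\wedge b=\min\{a,b\}$ and $\sigma(x)=\max\{x,0\}$. The set of probability vectors in $\R^K$, $K\ge2$, is $\mathcal S^K$, and $\boldsymbol\Phi$ is the softmax map. The hardmax $\sigma_H$ replaces each column of a matrix by the uniform distribution on the positions of its largest entries. Logarithms of vectors are coordinatewise.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $d,\beta,Q,B_1,\gamma$ and on the constants in the hypotheses. They do not depend on $T$, $B$, $\varepsilon$ or the particular data distribution. Since $K<d$, powers of $K$ are displayed only for comparison with \eqref{eq:old}.

\subsection{In-Context Learning}

A task is a random distribution on pairs $(\bx,\by)$, where $\bx\in[0,1]^p$ and $\by\in\{0,1\}^K$ is one-hot. From $N+1$ independent draws of one task, $N\ge1$, we form the prompt
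\[
\bZ=\begin{bmatrix}\bx_1&\cdots&\bx_N&\bx_{N+1}\\ \by_1&\cdots&\by_N&\mathbf 0\end{bmatrix}\in[0,1]^d,
\qquad d=(p+K)(N+1),
\]
and the target $\by=\by_{N+1}$. The data $\mathcal D_T=\{(\bZ^{(t)},\by^{(t)})\}_{t=1}^T$ are independent copies of $(\bZ,\by)$. The theorems below allow any distribution of $\bZ$ on $[0,1]^d$.

\subsection{The Multiclass Classification Model}

The function to be estimated is $\bp_0(\bZ)=(p_1^0(\bZ),\dots,p_K^0(\bZ))^\top=\E[\by\mid\bZ]$. For $\bp,\bq\in\mathcal S^K$, put
\[
\KL_B(\bp\|\bq)=\sum_{k:\,p_k>0}p_k\Big(B\wedge\log\frac{p_k}{q_k}\Big).
\]
The ICL risk of an estimator is $R_B(\bp_0,\hp)=\E\,\KL_B(\bp_0(\bZ)\|\hp(\bZ))$, with $\bZ$ independent of $\mathcal D_T$. We write $R$ for the untruncated risk $R_\infty$. Estimators are assumed jointly measurable in the data and the prompt. The cross-entropy and the optimization gap over a class $\cF$ are
\[
\ell(\bp)=-\frac1T\sum_{t=1}^T\by^{(t)\top}\log\bp(\bZ^{(t)}),
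\qquad
\Delta_T(\bp_0,\hp)=\E\Big[\ell(\hp)-\inf_{\bp\in\cF}\ell(\bp)\Big],
\]
where $0\log0=0$.

\subsection{Model Classes: Transformers and MLPs}

\paragraph{Transformer architecture.}
The prompt is first given a one-hot positional encoding and padded with zero rows, in the manner of \citet{gurevych} and \citet{jiao}:
\begin{equation}\label{eq:embed}
\bZ\longmapsto\begin{bmatrix}\bZ\\ \mathbf I_{N+1}\\ \mathbf 0\end{bmatrix}\in\R^{D\times(N+1)}.
\end{equation}
The layers that follow are those of \citet{liu}. Each of $M$ blocks applies
\begin{align*}
\bU&\mapsto \bU+\sum_{h=1}^H\bW_{O,h}\bW_{V,h}\bU\,\{\mathbf A_h\odot\sigma_H(\mathbf A_h)\},
\qquad \mathbf A_h=(\bW_{K,h}\bU)^\top(\bW_{Q,h}\bU),\\
\bU&\mapsto \bU+\bW_{F_2}\,\sigma(\bW_{F_1}\bU),
\end{align*}
in this order. The attention weights are $D\times D$ matrices and $\odot$ is the entrywise product. The output $\boldsymbol\phi(\bZ)\in\R^K$ is an affine function of the last column.

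The class $\mathcal T=\mathcal T(M,H,D,W_1,B_1,S_1,\gamma)$ contains the networks with at most $S_1$ nonzero parameters for which $D$ and all feed-forward widths are at most $W_1$. Its members must also satisfy $\sup_{\bZ}\|\boldsymbol\phi(\bZ)\|\le B_1$ and be $\gamma$-Lipschitz on $[0,1]^d$, in Euclidean norms.

\paragraph{MLP architecture.}
The class $\cF_{\rm id}=\cF_{\rm id}(L,W,S)$ contains the ReLU networks $\mathbf f:\R^K\to\R^K$ with $L$ hidden layers, all widths at most $W$, and at most $S$ nonzero weights and biases, each in $[-1,1]$. The output layer has no bias. The full model class is
\begin{equation}\label{eq:class}
\cF=\{\boldsymbol\Phi\circ\mathbf f\circ\boldsymbol\phi:\ \mathbf f\in\cF_{\rm id},\ \boldsymbol\phi\in\mathcal T\}.
\end{equation}

\section{The Risk Bounds for In-Context Learning}

We define the target class and the complexity measure, state the three ingredients, and then combine them.

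\begin{definition}[Smoothness and Small Value Bound]
Let $r=\lceil\beta\rceil-1$. We write $\bp_0\in\mathcal G_\alpha(\beta,Q)$ if the following hold for every $k\in[K]$. The partial derivatives of $p_k^0$ of order at most $r$ are bounded by $Q$ on $[0,1]^d$. Those of order $r$ are $(\beta-r)$-H\"older with constant $Q$. Finally, for a fixed constant $C_{\rm sv}$,
\[
\mathbb P\{p_k^0(\bZ)\le t\}\le C_{\rm sv}\,t^\alpha,\qquad 0<t\le1 .
\]
\end{definition}

Up to a constant factor in $Q$, this class contains the class of the same name in \citet{liu}.

\begin{definition}[Uniform Empirical Covering Number]
Let $\cN_\infty(\delta,\log\cF,T)$ be the smallest $n$ with the following property. For any $\mathbf z_1,\dots,\mathbf z_T\in[0,1]^d$, the class $\{\log\bp:\bp\in\cF\}$ can be covered by $n$ balls of radius $\delta$ in the seminorm $\max_{t,k}|g_k(\mathbf z_t)|$.
\end{definition}

\begin{theorem}[Oracle Inequality]\label{thm:oracle}
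Let $\cF$ be any class of measurable maps $[0,1]^d\to\mathcal S^K$ with positive coordinates, and let $\hp$ be an estimator with values in $\cF$. For all $B\ge2$, $T\ge1$ and $\delta>0$,
\[
R_B(\bp_0,\hp)\le\frac52\Big\{\inf_{\bp\in\cF}R(\bp_0,\bp)+\Delta_T(\bp_0,\hp)\Big\}
+\frac{10B\log\cN_\infty(\delta,\log\cF,T)}{T}+7\delta .
\]
\end{theorem}

The proof is in Appendix~\ref{app:oracle}. Take $\delta=1/T$ and write $\cN_T=\cN_\infty(1/T,\log\cF,T)$. For $T\ge2$ and $\cN_T\ge2$, the last two terms are at most a universal multiple of $B^2\log(\cN_T)\log^2(T)/T$. This is the oracle inequality of \citet{liu}, without their assumption that every $\bp\in\cF$ is bounded below by a power of $T$. Their proof also needs $T,\cN_T\ge2$, to absorb an additive term of order $1/T$.

\paragraph{Error Decomposition.}
The gap $\Delta_T$ is determined by the training algorithm. For the class \eqref{eq:class}, it remains to bound the approximation error and the entropy. The first requires the class to be large enough:
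\begin{equation}\label{eq:lower}
\begin{gathered}
M,D,L\ge C_0,\qquad H\ge1,\qquad W_1,S_1\ge C_0\,\varepsilon^{-d/\beta},\\
W\ge C_0K\varepsilon^{-1/\beta},\qquad S\ge C_0K(\varepsilon^{-1/\beta}+L).
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:approx}
Fix $\beta,Q,B_1,\gamma>0$. There is a constant $C_0$ such that the following holds whenever $0<\varepsilon\le1/10$ and the class \eqref{eq:class} satisfies \eqref{eq:lower}. For every $\bp_0\in\mathcal G_\alpha(\beta,Q)$ with $\alpha\in[0,1]$, some $\widetilde\bp\in\cF$ satisfies
\[
R(\bp_0,\widetilde\bp)\lesssim K\varepsilon^{1+\alpha}\log(1/\varepsilon)
\qquad\text{and}\qquad
\widetilde p_k\ge\frac{\varepsilon}{2K}\quad\text{for all }k\in[K].
\]
\end{theorem}

The network is constructed in Appendix~\ref{app:approx}. It uses one attention head and a bounded number of layers. The next lemma, proved in Appendix~\ref{app:entropy}, treats the transformer and the MLP together.

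\begin{lemma}\label{lem:entropy}
Let $\cF'$ be a subclass of \eqref{eq:class} and let $\Lambda\ge2$. Suppose that $|\log(p_k/p_1)|\le\Lambda$ on $[0,1]^d$ for all $\bp\in\cF'$ and $k\in[K]$. Then
\[
\log\cN_\infty(1/T,\log\cF',T)\lesssim(S_1+S)\Big[(M+L)\{M+\log(THW_1WL)\}+\log\Lambda\Big].
\]
\end{lemma}

\begin{theorem}[Main Risk Bound]\label{thm:main}
Let $\bp_0\in\mathcal G_\alpha(\beta,Q)$ with $\alpha\in[0,1]$. Fix $B_1,\gamma,C>0$ and put
\[
\varepsilon=C^{-1}T^{-\frac{\beta}{(1+\alpha)\beta+d}}K^{-\frac{(3+\alpha)\beta}{(1+\alpha)\beta+d}}.
\]
Let $\cF$ be the class \eqref{eq:class}, or its subclass on which $p_k\ge\varepsilon/(2K)$ for all $k$. Suppose that its parameters satisfy \eqref{eq:lower} and
\begin{equation}\label{eq:upper}
\begin{gathered}
M\lesssim\log(Q/\varepsilon),\quad D\lesssim1,\quad H,W_1\lesssim(Q/\varepsilon)^{d/\beta},\quad
S_1\lesssim(Q/\varepsilon)^{d/\beta}\log(Q/\varepsilon),\\
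L\lesssim\log(1/\varepsilon),\quad W\lesssim K\varepsilon^{-1/\beta},\quad
S\lesssim K\varepsilon^{-1/\beta}\log(1/\varepsilon).
\end{gathered}
\end{equation}
Then for every $B\ge2$ and every estimator $\hp$ with values in $\cF$,
\[
R_B(\bp_0,\hp)\lesssim\Delta_T(\bp_0,\hp)+BK^{4+\alpha}\,T^{-\rho}\log^3(KT).
\]
In particular, \eqref{eq:old} holds whenever $\Delta_T(\bp_0,\hp)\lesssim K^{4+\alpha}T^{-\rho}$. For $\alpha=1$ the bound is then $BK^5T^{-2\beta/(2\beta+d)}\log^3(KT)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\varepsilon>1/10$, then $T$ is bounded and $R_B\le B$ suffices. Otherwise, since $\varepsilon^{1+\alpha}\lesssim T^{-\rho}$, Theorem~\ref{thm:approx} gives $\inf_{\bp\in\cF}R(\bp_0,\bp)\lesssim KT^{-\rho}\log(KT)$ for either choice of $\cF$.

The MLP has inputs bounded by $B_1$ and parameters bounded by one. Hence Lemma~\ref{lem:entropy} applies with $\Lambda=2(W+1)^{L+1}(B_1+1)$. By \eqref{eq:upper}, the square bracket in that lemma is $O(\log^2(KT))$, and $S_1+S\lesssim K\varepsilon^{-d/\beta}\log(KT)$. Therefore
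\[
\frac{\log\cN_T}{T}\lesssim\frac{K\varepsilon^{-d/\beta}}{T}\log^3(KT)\lesssim K^{4+\alpha}T^{-\rho}\log^3(KT).
\]
Now apply Theorem~\ref{thm:oracle} with $\delta=1/T$.
\end{proof}

\begin{remark}\label{rem:reading}
Two conventions are needed for \eqref{eq:old} to be true.

First, \citet{liu} display only the upper bounds \eqref{eq:upper}, together with $B_1\lesssim\|\bp_0\|_\infty$. These alone allow a class with no nonzero weights. Their proof takes the sizes large enough to contain an approximant, and \eqref{eq:lower} makes this precise. It holds when the sizes have the orders in \eqref{eq:upper} with suitable constants. Any fixed positive $B_1$ and $\gamma$ are allowed.

Second, their displayed architecture has no input embedding, although the approximation theorem of \citet{jiao} to which they refer has one. Without an embedding the risk need not tend to zero. Take $K=2$, $N=1$ and all covariates equal to zero. Let the probability of class $1$ be $1/4$ or $3/4$, with the two tasks equally likely. Then $p_1^0(\bZ)=3/8+y_{1,1}/4$, which is smooth and lies in $[3/8,5/8]$. The query column is zero, and it stays zero in every block because the blocks have no biases. Thus every network makes the same prediction on the two possible prompts. Since $B\wedge u\ge2(1-e^{-u/2})$, we have $\KL_B(\bp\|\bq)\ge\sum_k(\sqrt{p_k}-\sqrt{q_k})^2$. It follows that $R_B\ge\frac12(\sqrt{5/8}-\sqrt{3/8})^2$ for every estimator and every $T$.

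The embedding \eqref{eq:embed} adds no trainable parameters and keeps $D\lesssim1$. It is needed only for Theorem~\ref{thm:approx}. Theorem~\ref{thm:oracle} and Lemma~\ref{lem:entropy} hold with or without it.
\end{remark}

\section{Discussions}

Two of the three logarithms in Theorem~\ref{thm:main} come from sizes that the construction does not need. If all sizes have the smallest orders allowed by \eqref{eq:lower}, then $S_1+S\lesssim K\varepsilon^{-d/\beta}$ and the bracket in Lemma~\ref{lem:entropy} is $O(\log(KT))$. The same proof then gives a single factor $\log(KT)$.

The construction can also exploit a low-dimensional support, as \citet{nakada} did for ReLU networks. Prompts with one-hot labels lie on $K^N$ faces of the cube, each of dimension $d_0=p(N+1)\ge2$. In Step~1 of Appendix~\ref{app:approx}, replace the Taylor polynomials at nodes off these faces by zero. The blend is unchanged on the faces and stays in $[-\varepsilon,1+\varepsilon]$ elsewhere. Each lookup table now has $O(m^{d_0})$ nonzero entries, and hence $O(m^{d_0})$ breakpoints. So for such prompts Theorem~\ref{thm:main} holds with $d_0$ in place of $d$ in all exponents. The rate $T^{-2\beta/(2\beta+d)}$ is therefore a benchmark for designs that fill the cube, and it can be improved for one-hot prompts. We do not otherwise address the lower bound or the MLP-only estimator of \citet{liu}.

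\appendix

\section{Proof of Theorem~\ref{thm:oracle}}\label{app:oracle}

\begin{proof}
We may assume that the right-hand side is finite. Write $\cN=\cN_\infty(\delta,\log\cF,T)$ and $\kappa_{\bp}(\mathbf z)=\KL_B(\bp_0(\mathbf z)\|\bp(\mathbf z))$.

Generate the data as follows. Draw $2T$ independent prompts, arranged in pairs $\mathcal Z=\{(\bZ_{t,0},\bZ_{t,1})\}_{t=1}^T$. In each pair, an independent fair coin chooses the training prompt $\bZ^{(t)}$, and the other prompt is called $\widetilde\bZ^{(t)}$. Then draw $\by^{(t)}$ from $\bp_0(\bZ^{(t)})$. The resulting $\mathcal D_T$ has the required law and is independent of the ghost prompts $\widetilde\bZ^{(t)}$. Define
\[
V(\bp)=\frac1T\sum_{t=1}^T\kappa_{\bp}(\widetilde\bZ^{(t)})-\frac52\{\ell(\bp)-\ell(\bp_0)\}.
\]
For each fixed $\bp\in\cF$ we have $\E\ell(\hp)\le\E\ell(\bp)+\Delta_T$ and $\E\{\ell(\bp)-\ell(\bp_0)\}=R(\bp_0,\bp)$. Hence
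\[
R_B(\bp_0,\hp)\le\frac52\Big\{\inf_{\bp\in\cF}R(\bp_0,\bp)+\Delta_T(\bp_0,\hp)\Big\}+\E V(\hp),
\]
and it remains to bound $\E V(\hp)$.

\medskip\noindent\textbf{Step 1.} One function.
Fix $\mathcal Z$ and $\bp$, and put $a_{t,i}=\kappa_{\bp}(\bZ_{t,i})/(4B)$. Given $\mathcal Z$, the variable $\exp\{TV(\bp)/(5B)\}$ is the product of the independent factors
\[
\exp\Big\{\frac{\kappa_{\bp}(\widetilde\bZ^{(t)})}{5B}\Big\}\cdot
\bigg(\frac{\by^{(t)\top}\bp(\bZ^{(t)})}{\by^{(t)\top}\bp_0(\bZ^{(t)})}\bigg)^{1/(2B)},\qquad t\in[T].
\]
Suppose that the coin chooses $\bZ_{t,0}$. By Lemma~\ref{lem:scalar} below, $a_{t,i}\in[0,1/4]$ and the second term has mean at most $1-a_{t,0}$. The first term is $e^{4a_{t,1}/5}\le1+a_{t,1}$, because $\log(1+a)\ge a/(1+a)\ge4a/5$ on $[0,1/4]$. Averaging over the coins gives
\begin{equation}\label{eq:swap}
\E\big[e^{TV(\bp)/(5B)}\,\big|\,\mathcal Z\big]
\le\prod_{t=1}^T\frac{(1+a_{t,1})(1-a_{t,0})+(1+a_{t,0})(1-a_{t,1})}{2}
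=\prod_{t=1}^T(1-a_{t,0}a_{t,1})\le1 .
\end{equation}

\noindent\textbf{Step 2.} The class.
Keep $\mathcal Z$ fixed. Cover $\log\cF$ by $\cN$ balls of radius $\delta$ on $\{\bZ_{t,0}\}_t$, and again on $\{\bZ_{t,1}\}_t$. For each pair of balls, one from each cover, select a member of $\cF$ whose logarithm lies in both, if there is one. This gives at most $\cN^2$ functions $\bp_j$, chosen without reference to the coins or labels.

Every $\log\bp$ with $\bp\in\cF$ is within $2\delta$ of some $\log\bp_j$ at all $2T$ prompts. Both $\kappa_{\bp}$ and $\ell(\bp)$ are $1$-Lipschitz in $\log\bp$ for the maximum norm, so $V(\hp)\le\max_jV(\bp_j)+7\delta$. By Jensen's inequality and \eqref{eq:swap},
\[
\E[V(\hp)\mid\mathcal Z]\le\frac{5B}{T}\log\sum_j\E\big[e^{TV(\bp_j)/(5B)}\,\big|\,\mathcal Z\big]+7\delta
\le\frac{10B\log\cN}{T}+7\delta .
\]
This holds for each value of $\mathcal Z$, and integrating proves the theorem.
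\end{proof}

\subsection{Supporting Lemma}

\begin{lemma}\label{lem:scalar}
Let $B\ge2$, let $\bp,\bq\in\mathcal S^K$ with all $q_k>0$, and put $\kappa=\KL_B(\bp\|\bq)$. Then $0\le\kappa\le B$ and
\[
\sum_{k:\,p_k>0}p_k\Big(\frac{q_k}{p_k}\Big)^{1/(2B)}\le1-\frac{\kappa}{4B}.
\]
\end{lemma}

\begin{proof}
Put $\eta=1/(2B)$. We claim that
\[
f(u):=1-e^{-\eta u}+\frac\eta2\{e^{-u}-1-(B\wedge u)\}\ge0\qquad\text{for all }u\in\R .
\]
For $u<B$ we have $f'(u)=\frac\eta2e^{-\eta u}\{2-h(u)\}$, where $h(u)=e^{\eta u}+e^{-(1-\eta)u}$. The function $h$ is convex, $h(0)=2$, and $h(B)=\sqrt e\,(1+e^{-B})<2$. So $h\ge2$ on $(-\infty,0]$ and $h\le2$ on $[0,B]$. For $u>B$ we have $f'(u)=\eta e^{-\eta u}-\frac\eta2e^{-u}>0$. Thus the minimum of $f$ is $f(0)=0$.

Now set $u_k=\log(p_k/q_k)$ for $p_k>0$, and note that $\sum_kp_ke^{-u_k}\le1$. The displayed bound follows from $\sum_kp_kf(u_k)\ge0$. Averaging $1-e^{-u}\le B\wedge u\le B$ in the same way gives $0\le\kappa\le B$.
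\end{proof}

\section{Proof of Theorem~\ref{thm:approx}}\label{app:approx}

A \emph{circuit} is a finite sequence of gates acting on affine combinations of the inputs and of earlier gates. A gate either multiplies two such combinations or applies a continuous piecewise linear function $\psi:\R\to\R$ to one of them. The outputs are again affine combinations. The circuit has \emph{width} $n\ge1$ if every $\psi$ has at most $n$ breakpoints.

\begin{lemma}\label{lem:circuit}
A circuit with input $\bZ$, $K$ outputs, $O(1)$ gates and width $n$ is computed exactly by a transformer with $H=1$, $M,D\lesssim1$ and $W_1,S_1\lesssim n$.
\end{lemma}

\begin{proof}
In \eqref{eq:embed}, call the zero rows and the last row of $\mathbf I_{N+1}$ \emph{registers}. They vanish in the first $N$ columns, and one of them stores the constant $1$ in the last column. An affine combination of stored numbers is therefore a linear form in the registers. All queries and ReLU inputs below are such forms, so the first $N$ columns never change. Keys and queries are scalars. Each block performs one of three operations and writes the result into unused registers.

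\emph{Loading column $j$.} Use query $1$, the $j$th positional coordinate as key, and the first $p+K$ coordinates as value. The score is $1$ at column $j$ and $0$ elsewhere, so the head returns column $j$ of $\bZ$. After $N+1$ blocks all inputs are stored.

\emph{A product $ab$.} Use query $a$, value $(N+1)b$, and the sum of the positional coordinates as key. All scores equal $a$, so the hardmax is uniform. The value vanishes outside the last column, so the head returns $ab$.

\emph{A function $\psi$.} If the breakpoints are $\tau_1,\dots,\tau_n$, then for suitable coefficients
\[
\psi(a)=c\,\sigma(1)+c'\{\sigma(a)-\sigma(-a)\}+\sum_{j=1}^nc_j\,\sigma(a-\tau_j).
\]
This is a feed-forward sublayer of width $n+3$.

Unused sublayers have zero weights and act as the identity. There are $O(1)$ blocks and registers, and each block has $O(n)$ parameters.
\end{proof}

Given nodes $t_0<\dots<t_J$, $J\ge1$, divide each interval between consecutive nodes into thirds. Let $\omega_j$ equal $1$ on the thirds that touch $t_j$, fall linearly to $0$ across the adjoining middle thirds, and vanish elsewhere. These functions are nonnegative and sum to one on $[t_0,t_J]$. Those with indices of the same parity have disjoint closed supports.

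\begin{lemma}\label{lem:blend}
Fix $d'$ and $r$. For $\mathbf a\in\{0,\dots,J\}^{d'}$, let $P_{\mathbf a}$ be a polynomial of degree at most $r$ in $d'$ variables. On $[t_0,t_J]^{d'}$, the blend
\[
g(\bx)=\sum_{\mathbf a}P_{\mathbf a}(\bx)\prod_{i=1}^{d'}\omega_{a_i}(x_i)
\]
is computed by a circuit with $O(1)$ gates and width $O(J^{d'})$.
\end{lemma}

\begin{proof}
For $v\in\{0,1\}$, let $w_v=\sum_{j\equiv v}\omega_j$, with congruences modulo $2$. Let $s_v$ equal $j$ on the support of $\omega_j$ for each $j\equiv v$, and extend it linearly across the gaps and constantly at the ends. For each monomial $\bx^\mu$ of degree at most $r$, let $c_\mu$ be the piecewise linear interpolant whose value at the integer $\sum_i(J+1)^{i-1}a_i$ is the coefficient of $\bx^\mu$ in $P_{\mathbf a}$. Then
\[
g(\bx)=\sum_{\mathbf v\in\{0,1\}^{d'}}\Big\{\prod_{i=1}^{d'}w_{v_i}(x_i)\Big\}
\sum_{|\mu|\le r}c_\mu\Big(\sum_{i=1}^{d'}(J+1)^{i-1}s_{v_i}(x_i)\Big)\,\bx^\mu .
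\]
Indeed, for given $\bx$ and $\mathbf v$, at most one $\mathbf a\equiv\mathbf v$ has nonzero weight in the blend. If there is one, then $w_{v_i}(x_i)=\omega_{a_i}(x_i)$ and $s_{v_i}(x_i)=a_i$ for all $i$. If there is none, the product in braces is zero. The right-hand side is a circuit of the stated size.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Let $r=\lceil\beta\rceil-1$, and let $m\ge2$ be an integer.

\medskip\noindent\textbf{Step 1.} Two blends.
On the nodes $t_j=j/m$, $0\le j\le m$, let $g_k$ blend the degree-$r$ Taylor polynomials of $p_k^0$ at the points $\mathbf a/m$. Only points within $1/m$ of $\bZ$ in each coordinate receive weight. By Taylor's theorem, each of their polynomials is within $O(m^{-\beta})$ of $p_k^0(\bZ)$, and hence so is $g_k(\bZ)$.

Next take the nodes $t_j=\varepsilon(1+1/m)^j$, up to the first $J$ with $t_J\ge2$. Let $\lambda$ blend the degree-$r$ Taylor polynomials of $\log$ at these nodes. On the support of $\omega_j$ we have $|x/t_j-1|\le1/m$. The logarithmic series then gives $|\lambda(x)-\log x|\le\sum_{i>r}m^{-i}\le2m^{-\beta}$ on $[\varepsilon,2]$.

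Choose $m\asymp\varepsilon^{-1/\beta}$ so that both error bounds are at most $\varepsilon$, and put
\[
G_k=\lambda(g_k+4\varepsilon),\qquad q_k=e^{G_k},\qquad \widetilde\bp=\boldsymbol\Phi(G_1,\dots,G_K).
\]
On the cube, $(1-\varepsilon)(p_k^0+3\varepsilon)\le q_k\le(1+2\varepsilon)(p_k^0+5\varepsilon)$. As $\varepsilon\le1/10$, this implies
\begin{equation}\label{eq:sandwich}
p_k^0+\varepsilon\le q_k\le p_k^0+8\varepsilon .
\end{equation}
In particular $\varepsilon\le q_k\le2$, and so $\widetilde p_k\ge\varepsilon/(2K)$.

\medskip\noindent\textbf{Step 2.} The risk.
Using $\log x\le x-1$ twice, and then \eqref{eq:sandwich}, we obtain at every prompt
\[
\KL(\bp_0\|\widetilde\bp)=\sum_kp_k^0\log\frac{p_k^0}{q_k}+\log\sum_kq_k
\le\sum_k\frac{(p_k^0-q_k)^2}{q_k}\le\sum_k\frac{64\varepsilon^2}{p_k^0+\varepsilon}.
\]
By Fubini's theorem, the small value bound and $t^\alpha\le\varepsilon^{\alpha-1}(t+\varepsilon)$,
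\[
\E\frac1{p_k^0(\bZ)+\varepsilon}=\frac1{1+\varepsilon}+\int_0^1\frac{\mathbb P\{p_k^0(\bZ)\le t\}}{(t+\varepsilon)^2}\,dt
\le1+C_{\rm sv}\,\varepsilon^{\alpha-1}\log(1+1/\varepsilon).
\]
Hence $R(\bp_0,\widetilde\bp)\lesssim K\varepsilon^{1+\alpha}\log(1/\varepsilon)$.

\medskip\noindent\textbf{Step 3.} Membership in $\cF$.
The geometric grid has $J\lesssim m\log(1/\varepsilon)\lesssim m^2\le m^d$ intervals. By Lemma~\ref{lem:blend}, $\mathbf G=(G_1,\dots,G_K)$ is computed on the cube by a circuit with $O(1)$ gates and width $O(m^d)$. Add gates that clip its outputs to $[\log\varepsilon,\log2]$. They change nothing on the cube, and they bound $\mathbf G$ on all of $\R^d$.

In both blends the domain is bounded, and the number of terms, the coefficients and the slopes of the $\omega_j$ are at most $m^{O(1)}$. So the supremum of $\|\mathbf G\|$ and its Lipschitz constant on the cube are at most $m^{O(1)}$. For a large enough integer $c\lesssim1$, the map $\boldsymbol\phi=m^{-c}\mathbf G$ is bounded by $B_1$ and is $\gamma$-Lipschitz on the cube. By Lemma~\ref{lem:circuit} and \eqref{eq:lower}, $\boldsymbol\phi\in\mathcal T$ when $C_0$ is large enough. Surplus rows, heads and blocks receive zero weights.

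The MLP only has to multiply each coordinate by $m^c$. It splits $x$ into $\sigma(x)$ and $\sigma(-x)$. Two hidden layers multiply a nonnegative number by $m$, by making $m$ copies and adding them. Repeat this $c$ times, fill up to depth $L$ with identity layers, and subtract the two parts. This network has weights in $\{0,\pm1\}$, width $2Km$ and $O(K(m+L))$ nonzero parameters. By \eqref{eq:lower} it lies in $\cF_{\rm id}$ when $C_0$ is large enough. Thus $\widetilde\bp\in\cF$.
\end{proof}

\section{Proof of Lemma~\ref{lem:entropy}}\label{app:entropy}

We use the bound of \citet{warren} in the form of \citet[Theorem~8.3]{anthony}. If $g_1,\dots,g_n$ are polynomials of degree at most $\nu\ge1$ on $\R^s$ and $n\ge s$, then the vector $(\mathbb I\{g_i(\theta)>0\})_{i\le n}$ takes at most $2(2en\nu/s)^s$ values. Apply this to the polynomials $\pm g_i$, each listed $s$ times. It follows that, for any $n\ge1$,
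\begin{equation}\label{eq:warren}
g_1,\dots,g_n\ \text{ have at most }\ (8en\nu)^s\ \text{ sign patterns in }\{-,0,+\}^n .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
Pad all layers with zeros to their full widths. The network then has $P$ parameters, where $\log P\lesssim\log(MHW_1WL)$. Let $s=P\wedge(S_1+S)$. There are at most $P^s$ ways to choose $s$ positions that contain all nonzero parameters. Fix one choice, with values $\theta\in\R^s$, and fix $T$ prompts.

We pass through the network and split $\R^s$ into cells. On each cell, every number computed so far at the $T$ prompts will be a polynomial in $\theta$.
\begin{itemize}
\item At an attention sublayer, split each cell by the signs of the differences between scores in the same column. There are at most $TH(N+1)^3$ differences. On each new cell all hardmax matrices are constant, ties included.
\item At a ReLU layer of the transformer or the MLP, split each cell by the signs of the inputs to $\sigma$. There are at most $T(N+1)W_1$ or $TW$ of these, respectively.
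\item At the end, each $r_k=\log(p_k/p_1)$ is a difference of two MLP outputs, and so is a polynomial on each cell. Split by the signs of $r_k-j/(2T)$ for all integers $|j|\le2T\Lambda$. There are at most $TK(4T\Lambda+1)$ such polynomials.
\end{itemize}
A transformer block raises the degree from $\nu$ to at most $3\nu+6$, starting from $0$. The output map and the MLP add at most $L+2$. All degrees are therefore at most $3^{M+1}+L$. Let $n_1,\dots,n_{2M+L+1}$ be the numbers of polynomials at the successive splits. By \eqref{eq:warren}, the total number of final cells over all choices of positions is at most
\[
P^s\prod_{i=1}^{2M+L+1}\big\{8en_i(3^{M+1}+L)\big\}^s .
\]
Only the last $n_i$ involves $\Lambda$, so the logarithm of this number obeys the stated bound.

Two members of $\cF'$ in the same final cell have values of $r_k$ within $1/(2T)$ at every prompt. Since $\log p_k=r_k-\log\sum_je^{r_j}$, their log-probabilities are within $1/T$. One member from each cell that meets $\cF'$ therefore gives the required cover.
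\end{proof}

\end{document}
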